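# Extracting embedded row structures from 0–1 matrices: an approximability dichotomy for all hereditary classes

Claude

*Autonomous unpublished manuscript*

Let Q be a class of 0–1 matrices closed under permutation and deletion of rows and columns, other than the class of all matrices. We study the problem of selecting as many as possible of the m rows of a matrix, keeping every column, so that the result lies in Q. If Q contains every matrix with at most one 1 per column, or every matrix with at most one 0 per column, then approximation within $m^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$. For every other Q there are a constant $\gamma>0$ and a deterministic polynomial-time algorithm which finds at least $\gamma\,\mathrm{opt}^{\gamma}$ rows. The class need not have finitely many forbidden submatrices, or even be decidable. The algorithm and the exponent depend on Q, and no single exponent serves all classes.

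*Key words:* Embedded Structure, Generalized Networks, Generalized Upper Bounds, Node Deletion, Computational Complexity, Approximation Algorithms

## 1. Introduction

A factorization method for linear programming (LP) needs a large set of constraints with special structure, and that set must first be found. The structure is often a property of the 0–1 incidence matrix $H$ of the LP. *Generalized upper bounds* (GUB) allow one 1 per column, *generalized networks* (GN) allow two, and *simple upper bounds* allow one 1 per row.

Each of these classes is *hereditary*: it is closed under permutation and deletion of rows and columns. Every hereditary class Q defines three problems on an $m\times n$ matrix $H$:

- $M(Q_R)$: find a largest set of rows which, with all columns, forms a member of Q.
- $M(Q_C)$: find a largest set of columns which, with all rows, forms a member of Q.
- $M(Q_{R,C})$: find a submatrix in Q with the most rows plus columns.

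Yannakakis [17] classified the two-sided problem. For proper, polynomially recognizable classes, it is polynomial when the matrices of Q have bounded rank and NP-hard otherwise. Bartholdi [3] sought general hardness results for the one-sided problems. Brown, McBride and Wood [5] observed that these cannot hold as stated, because $M(GN_C)$ is trivial. They proved $M(GN_R)$ hard by a separate reduction and left the general question open.

Rank cannot be the criterion. Maximum matching and the longest chain in a family of sets are both polynomial cases of $M(Q_R)$ with unbounded rank. Moreover, $M(Q_R)$ includes the edge-deletion problem for every graph property closed under subgraphs. For a single forbidden subgraph, the exact complexity of that problem was settled only recently [10].

We classify all one-sided problems by whether any approximation ratio $O(m^{1-\gamma})$ is attainable. Assuming P ≠ NP, a proper hereditary class admits such a ratio for row selection exactly when it omits some GUB matrix and omits the complement of some GUB matrix. For column selection, simple upper bounds take the place of GUB. This explains the asymmetry in [5]: GN contains all GUB matrices, but it omits a column of three 1s.

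Lund and Yannakakis [12] proved general inapproximability results for hereditary induced subgraphs, and Bonnet et al. [4] studied the threshold $m^{1-\gamma}$ for independent sets. Our hardness proof is a short argument in that tradition. Most of the work lies in the algorithm. The closest structural results known to us are those of Balogh and Bollobás [2], where columns may be discarded, and Atminas [1], where star forests centered on either side of a bipartite graph are excluded. Here every column must be kept, and only stars centered at rows are excluded.

Section 2 states the classification and proves the negative results. Section 3 describes the matrices in the approximable classes. Section 4 gives the algorithm and completes the proof.

## 2. Complexity

A row is identified with the set of columns in which it has a 1. Distinct rows may give the same set. Submatrices are taken up to permutation, and the *complement* of a matrix exchanges 0 and 1. Matrices with no rows belong to every class by convention. Let $\mathrm{opt}=\mathrm{opt}_Q(H)$ be the optimum of $M(Q_R)$.

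**Theorem 1.** *Let Q be a hereditary class other than the class of all 0–1 matrices.*

(i) *If Q contains all GUB matrices, or all their complements, then for every $\varepsilon>0$ it is NP-hard to approximate $M(Q_R)$ within a factor $m^{1-\varepsilon}$.*

(ii) *Otherwise there are $\gamma>0$ and a deterministic polynomial-time algorithm, both depending on Q, which returns a feasible set of at least $\gamma\,\mathrm{opt}^{\gamma}$ rows.*

In case (ii) the ratio is $O(m^{1-\gamma})$, so the two conclusions exclude each other unless P = NP. When Q is given by forbidden submatrices, the cases can be distinguished by inspection. Case (ii) holds exactly when some forbidden matrix has at most one 1 per column and some forbidden matrix has at most one 0 per column.

**Proof of Theorem 1(i).** By complementation, assume that Q contains all GUB matrices. Choose $J\notin Q$, and let $p\ge2$ be its number of rows.

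Given a graph on $m$ vertices, create one row for each vertex. For each clique of size $p$, create new columns which form $J$ on the rows of the clique and are zero elsewhere. An independent set gives a GUB matrix, so opt is at least the independence number $\alpha$.

Conversely, a feasible set of $r$ rows contains no $p$-clique. The usual proof of Ramsey's theorem [9] finds among them an independent set of size $\lfloor r^{1/(p-1)}\rfloor$ in polynomial time.

Suppose that we can find $r\ge\mathrm{opt}/m^{1-\varepsilon}$ feasible rows. If $\alpha\le m^{1-\varepsilon/2}$, one vertex approximates a maximum independent set within $m^{1-\varepsilon/2}$. Otherwise $r\ge m^{\varepsilon/2}$, and the set found above is within $m^{1-\varepsilon/(2p)}$ of maximum for large $m$. Approximating a maximum independent set within $m^{1-\eta}$ is NP-hard for every $\eta>0$ [18]. □

In particular, $M(GN_R)$ is NP-hard to approximate within $m^{1-\varepsilon}$. The next result limits possible improvements of case (ii).

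**Proposition 1.** (a) *Some class in case (ii), defined by finitely many forbidden submatrices, has no polynomial-time constant-factor approximation unless P = NP.*

(b) *For every $\gamma>0$, some undecidable class in case (ii) has no algorithm which finds $\Omega(\mathrm{opt}^\gamma)$ feasible rows.*

**Proof.** (a) Forbid a row with six 1s, two rows with three common 1s, and two intersecting rows $A,B$ with $|A\setminus B|\ge4$.

Take a system of binary constraints on the edges of a simple graph. For each edge $e=vw$ and each permitted pair of values $(a,b)$, create the row $\{e,v,w,(v,a),(w,b)\}$. Feasible row sets use each edge at most once and assign values consistently. Thus opt is the maximum number of simultaneously satisfiable constraints. Approximating this number within any constant is NP-hard, by the PCP theorem and parallel repetition [15].

(b) Fix an integer $D>\max(1,1/\gamma)$. For any $g$ and all large $v$, some $(D+1)$-uniform hypergraph on $v$ vertices has at least $v^D$ edges, while any $x\le g$ vertices span at most $x$ edges. Indeed, choose edges independently with probability $2(D+1)!/v$. The first property holds with high probability, and the second fails with probability $O(1/v)$.

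By exhaustive search, compute such hypergraphs $H_1,H_2,\ldots$ on $v_1<v_2<\cdots$ vertices. Take $g=v_{i-1}$ for $H_i$, and take $v_i$ larger than all earlier edge counts. Regard edges as rows.

For an undecidable set $S$, let Q consist of the submatrices of the $H_i$ with $i\in S$. Its row sums are bounded, so case (ii) applies. The optimum on $H_i$ is at least $v_i^D$ if $i\in S$, and at most $v_i$ otherwise. The supposed algorithm would therefore decide $S$ for all large $i$. □

## 3. Structure

Fix $t\ge2$. An *$a$-star* consists of $a$ rows, each having $t$ columns in which it has a 1 and the other $a-1$ rows have 0s. An *$a$-costar* is the complement of an $a$-star. A matrix is *tame* if it contains no $t$-star and no $t$-costar.

Every GUB matrix is a submatrix of a $t$-star for sufficiently large $t$. Hence a class in case (ii) consists of tame matrices, for some $t$.

In this section, constants depend only on $t$. A subset of an $M$-element set is *large* if it has at least $\gamma M^\gamma$ elements, for a constant $\gamma>0$. Passing to a large subset a constant number of times leaves a large subset.

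### 3.1. Approximate chains

Rows $A_1,\ldots,A_M$ form a *$u$-chain with respect to* a column set $Z$ if
$$|(A_i\triangle Z)\setminus(A_j\triangle Z)|\le u\qquad\text{for all } i<j .$$
Reversing the sequence and complementing $Z$ preserves this property.

**Lemma 1.** *There is a constant $u\ge1$ such that every tame matrix has a large set of rows which, in their original order, form a $u$-chain with respect to the first of them.*

**Proof.** We begin with an observation. *If each row of a tame matrix has at least $t$ ones, then some column has ones in at least a fraction $t^{-3}$ of the rows.* Otherwise, mark $t$ ones in each row and draw $t$ rows independently at random. The probability that some drawn row has a 1 in a column marked for another is less than $t(t-1)\cdot t\cdot t^{-3}<1$. An outcome without such a coincidence is a $t$-star. The same observation holds for zeros.

For now, allow any order and any $Z$. We use induction on $a+b$ for matrices with no $a$-star and no $b$-costar, where $1\le a,b\le t$. If $a=1$, all rows have fewer than $t$ ones. If $b=1$, all have fewer than $t$ zeros. In either case the rows form a $t$-chain with respect to $\emptyset$.

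Let $a,b\ge2$, and let there be $M$ rows. Say that $A$ and $B$ *cross* if both $|A\setminus B|\ge2t$ and $|B\setminus A|\ge2t$. If each row crosses fewer than $\sqrt M$ others, a greedy choice gives a large set with no crossing pair. Sorted by cardinality, this set is a $2t$-chain.

Otherwise some row $A$ crosses at least $\sqrt M$ rows. Apply the observation $t$ times to their ones outside $A$. Each time, keep the rows having a 1 in the column found and set that column aside. Then do the same for their zeros inside $A$. A constant fraction of the rows remain. They share $t$ ones outside $A$ and $t$ zeros inside $A$.

On the columns outside $A$, these rows contain no $(a-1)$-star, since $A$ would extend it. Similarly, on the columns inside $A$ they contain no $(b-1)$-costar. Apply induction to the first column set, and then to the second on the surviving rows.

This gives two orders on a large set of rows. By the Erdős–Szekeres theorem [9], the orders agree or are opposite on a large subset. Reverse one if necessary. The two chains then combine, and their parameters add. This completes the induction.

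One more application of [9] puts the chain in the original row order. Finally, a column of $(A_i\triangle A_1)\setminus(A_j\triangle A_1)$ is one in which $A_i$ differs from both $A_1$ and $A_j$. After the columns in $Z$ are complemented, it lies in $A_i\setminus A_j$ or in $A_1\setminus A_i$. Thus replacing $Z$ by $A_1$ at most doubles $u$. □

### 3.2. Decomposing a chain

Complement the columns in $Z$, so that $|A_i\setminus A_j|\le u$ for $i<j$. Lemmas 2–4 concern such a *normalized* chain. Trees are rooted, binary and ordered, and their leaves are rows in chain order. An *interval* of columns refers to the given column order.

**Lemma 2.** *A normalized $u$-chain has a large subset which is the leaf set of a complete binary tree $T$ with the following data. Each node $v$ has a set $R_v$ of rows of the chain, containing the leaves below $v$. It also has disjoint column sets: a* window *$W_v$ and at most $u$* slots. *These satisfy:*

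(a) *Each column outside the window and slots of $v$ is constant on $R_v$.*

(b) *The row sets of the children of $v$ lie in $R_v$, and the left one precedes the right one.*

(c) *Let $L$ be the window or a slot of a child of $v$. Then $L$ lies in the window or in one slot of $v$. It avoids the window and slots of the other child, and all entries of that other child's rows in $L$ are equal.*

(d) *Each window and slot is a Boolean combination of a constant number of rows and column intervals.*

**Proof.** Each slot will carry a *base* value, 0 or 1. We maintain that each row of $R_v$ differs from the base in at most $u$ slot columns altogether. At the root, take all rows, let the window contain all columns, and use no slots.

It suffices to construct two children, each with a constant fraction of $R_v$, whenever $|R_v|$ exceeds a constant. We then continue to logarithmic depth and choose one row at each leaf.

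*Blocks and exceptions.* Put $K=8u+2$. Choose rows $P_0,\ldots,P_K$ evenly spaced in $R_v$. For $1\le i\le K$, *block $i$* consists of the rows of $R_v$ strictly between $P_{i-1}$ and $P_i$.

For $0\le k\le K+1$, let $W^k$ contain the columns of $W_v$ which are 0 in $P_0,\ldots,P_{k-1}$ and 1 in $P_k,\ldots,P_K$. Every other column of $W_v$ lies in some $P_{i-1}\setminus P_i$. There are at most $Ku$ such *irregular* columns.

The *cells* for block $i$ are the slots of $v$, with their bases, and the sets $W^k$ for $k\ne i$. The base of $W^k$ is 1 if $k<i$ and 0 if $k>i$. An *exception* of a row is a cell column in which it differs from the base. For a row $A$ in block $i$, the exceptions in $W_v$ lie in $(P_{i-1}\setminus A)\cup(A\setminus P_i)$. Thus $A$ has at most $2u$ exceptions in $W_v$, and at most $3u$ in all.

For fixed $i$, fewer than $4u$ sets $W^j$ contain exceptions of more than half of block $i$. Since $\binom K2>4uK$, there are $i<j$ such that at least half of block $i$ has no exception in $W^j$, and at least half of block $j$ has none in $W^i$. Keep these two families of rows. Their windows will be $W^i$ and $W^j$.

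In each family, keep a constant fraction of the rows which agree on all irregular columns and on the number of exceptions in each cell.

*Kernels.* This step follows the proof of the sunflower lemma [8]. Put $\eta=1/(20u)$ and treat each family separately, starting with an empty *kernel*. While some column outside the kernel is an exception for more than a fraction $\eta$ of the family, keep only those rows and add the column to the kernel. This happens at most $3u$ times.

Call the exceptions outside the kernel *loose*. All rows of a family have the same number of loose exceptions in each cell. If there are any, then since $3u\eta<1$, some two rows $A$ before $A'$ have disjoint sets of loose exceptions. The loose exceptions of $A$ with base 0, and those of $A'$ with base 1, all lie in $A\setminus A'$. Hence each row has at most $u$ loose exceptions.

*Slots.* Give each column a weight: the sum, over the two families, of the fraction of rows for which it is a loose exception. Each weight is at most $2\eta$, and the total is at most $2u$. Greedily divide the columns into a constant number of intervals of weight at most $4\eta$, making each column of either kernel an interval by itself.

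From the first family, discard the rows with a loose exception in the second kernel. This removes at most a fraction $3u\eta$. For each remaining row, list the pairs (interval, cell) containing its loose exceptions, and keep the rows with the most frequent list. The at most $u$ corresponding intersections are the slots of the left child. Each inherits the base of its cell.

From the second family, discard the rows with a loose exception in the first kernel or in an interval just used. This removes at most a fraction $7u\eta<1/2$. Choose the slots of the right child in the same way. A constant fraction of each family remains.

*Verification.* In each child, every loose exception lies in a slot, and the kernel and irregular columns are constant. This gives (a), and (b) is clear.

Each family has no exception in the other family's window or slots. Each of those sets lies in one of the family's cells and avoids the family's own slots. The family therefore equals its base throughout that set. This gives (c).

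For (d), consider a column outside $W_v$ whose entries in $P_0,\ldots,P_K$ follow the pattern defining $W^i$. It is not constant on $R_v$, so it lies in a slot, where either $P_0$ or $P_K$ differs from the base. There are at most $2u$ such columns. Thus $W^i$ is described by $K+1$ rows and at most $2u$ single columns, without reference to $W_v$. The same holds for $W^j$.

Every window therefore has a description of constant size, and so does every set $W^k$. Finally, intersections of intervals are intervals, so each slot is the intersection of one interval with one set $W^k$ formed at an ancestor. □

A column is *monotone* if its entries on the leaves are 0s followed by 1s, where either run may be empty. It is *standard outside* a node $\tau$ if it is 0 on the leaves preceding those below $\tau$, and 1 on the leaves following them.

A column is an *arm* with *top* $\tau$ and *foot* $f$ if $f$ is a proper descendant of $\tau$, the column is standard outside $\tau$, and it takes one value below $f$ and the opposite value on the other leaves below $\tau$. The arm *passes through* the nodes on the path from $\tau$ to the parent of $f$.

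**Lemma 3.** *In the tree constructed above, each nonmonotone column can be designated an arm so that:*

(a) *the arms passing through any node have at most $u+1$ distinct tops;*

(b) *the arms with any given top have at most $4u+1$ distinct feet on any root-to-leaf path.*

**Proof.** The left child's window is all 1s on the right child, and the right child's window is all 0s on the left child. Hence the columns of $W_v$ are standard outside $v$.

Given a nonmonotone column $x$, let $v$ be the last node whose window contains it. This node is not a leaf. If $x$ enters no slot of a child of $v$, it is constant on each child. Designate $v$ as its top and the left child as its foot.

Otherwise $x$ enters a slot of a child $c$. By the definition of the bases, its value on the other child is either the standard value or the base of the slot. Put $\tau=c$ if the value is standard, and $\tau=v$ if not.

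Let $y$ be the last node having $x$ in a slot. At each step from $c$ to $y$, the column equals its base on the other child. It is also constant on each child of $y$, if $y$ is not a leaf. So below $\tau$, it differs from its base exactly below one node $f$, which is $y$ or a child of $y$. Here nonmonotonicity ensures both that $f$ exists and that $f\ne\tau$. Designate $\tau$ and $f$ as top and foot.

An arm passing through a node $z$ other than its top lies in a slot of $z$. Columns in one slot have the same history above $z$, and hence the same top. This proves (a).

Now fix $\tau$ and a leaf $A$. Apart from the arms whose foot is the left child of $\tau$, an arm with top $\tau$ and foot at or above $A$ was an exception of $A$ in $W_v$, where $v$ is $\tau$ or its parent. Each choice of $v$ contributes at most $2u$ exceptions. This proves (b). □

### 3.3. Reduction to finitely many forbidden submatrices

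Consider partitions of the internal nodes of a tree into connected *parts*. The *root* of a part is its highest node. An *exit* is a node outside the part whose parent is inside. A column *belongs to* a part if it is an arm whose top is the root of the part and whose foot is an exit.

A matrix with ordered rows is *$k$-nested* if its rows are the leaves of a tree with $k$ such partitions $\mathcal P_1,\ldots,\mathcal P_k$, each refining its predecessor, and every column is monotone or belongs to a part of one of them.

**Lemma 4.** *There is a constant $k$ such that every normalized $u$-chain has a large subset which is $k$-nested.*

**Proof.** Use the tree $T$ and arms of Lemma 3. For a top $\tau$ and $1\le i\le4u+1$, define a *region* using only the arms with top $\tau$. It consists of the nodes $z$ through which one of these arms passes, and for which the path from $\tau$ to $z$, inclusive, contains fewer than $i$ distinct feet.

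Each region is connected and has root $\tau$. Each arm belongs to a region: if its foot is the $i$th foot on the path from $\tau$, that foot is an exit of region $i$. By Lemma 3, each node lies in at most $k=(u+1)(4u+1)$ regions.

Process the regions in order of the depth of their roots. An earlier region which meets the current one contains its root. We can therefore divide the regions greedily into $k$ families of disjoint sets. Complete each family to a partition by adding singletons.

Color each internal node by the permutation which sorts its $k$ parts by the depth of their roots, breaking ties by index. Within one color, number the partitions in this order, shallowest root first. Suppose two nodes of that color share a part of partition $j+1$, with root $\rho$. Their parts in partition $j$ both contain $\rho$, and so coincide. Thus the partitions are nested on each color.

Let $h$ be the height of $T$. Some $2^{\lfloor h/k!\rfloor}$ leaves have all their *branching nodes*, the lowest common ancestors of distinct pairs, in one color. To see this, let $h_c(z)$ be the greatest height of a subdivided complete binary tree at or below $z$ which branches only at color $c$. If $z$ has color $c$, then $h_c(z)$ exceeds the smaller of its children's values. By induction, $\sum_c h_c(z)$ is at least the height of $z$.

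Keep these leaves, and form the tree whose internal nodes are their branching nodes. The restricted parts are connected and nested.

Finally, take an arm belonging to a region $P$, with top $\tau$ and foot $f$. If it is constant on the retained leaves below $\tau$, it is now monotone. Otherwise the path from $\tau$ to the parent of $f$ contains branching nodes. The first of them is the root of the restricted part $P$. A child of the last is an exit of that part, and its leaves are exactly the retained leaves below $f$. Hence the column belongs to the restricted part. □

Let $S_k$ be the class of all submatrices of matrices obtained from $k$-nested matrices by complementing some columns.

**Lemma 5.** *Every hereditary subclass of $S_k$ is defined by finitely many forbidden submatrices.*

**Proof.** Recall that a quasi-order is a *well-quasi-order* (wqo) if every infinite sequence has terms $x_i\le x_j$ with $i<j$. Finite products of wqos are wqos, and so are finite sequences over a wqo under subsequence embedding [11].

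Give the rows labels from an arbitrary wqo, and give the columns finitely many colors. An *embedding* is a submatrix inclusion which preserves row order and column colors and does not decrease labels. We claim that labeled $k$-nested matrices are wqo under embedding. Related results for graphs appear in [7].

For $k=0$, all columns are monotone. Add to each row's label the number of columns of each color whose first 1 is in that row. Count the zero columns of each color separately. The claim follows from [11].

Let $k\ge1$, and take a $k$-nested matrix with at least two rows. Let $P$ be the part of $\mathcal P_1$ containing the root. Its exits divide the rows into $r\ge2$ consecutive blocks. Since the partitions are nested, each column falls into one of two groups.

- Columns belonging to parts inside $P$, and monotone columns constant on every block, form a matrix $X$ with one row per block. In $X$, each column belonging to $P$ has a single 1 or a single 0. Without these columns, $X$ is $(k-1)$-nested.
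- Each remaining column is standard outside one exit. The columns for the $i$th exit, restricted to its block, form a $k$-nested matrix $Y_i$ with fewer rows.

We now use the minimal bad sequence argument of Nash-Williams [13]. Suppose an infinite sequence has no term embedding in a later one. Choose such a sequence with each successive term having as few rows as possible. By the case $k=0$, only finitely many terms have one row.

By minimality, the matrices $Y_i$ arising from the other terms form a wqo. Label row $i$ of each $X$ by $Y_i$. Also record there, for each color, the numbers of columns belonging to $P$ whose single 1, or single 0, is in that row; each column is recorded once. Then delete the columns belonging to $P$.

By induction on $k$, one resulting matrix embeds in a later one. Together with the embeddings of the labels, this embeds the corresponding original matrices. The entries of a column of $Y_i$ outside its block are preserved because they depend only on row order. This contradiction proves the claim.

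The last step is an argument of Pouzet [14]. Suppose a hereditary subclass of $S_k$ has infinitely many inequivalent minimal nonmembers. Delete one row from each, and color each column by its deleted entry. Extend the result to a $k$-nested matrix with some columns complemented. Use further colors and incomparable row labels to record which columns are complemented, and which rows and columns were added.

By the claim, one of these matrices embeds in another. Restoring the deleted rows shows that one minimal nonmember is a submatrix of another, a contradiction. □

**Theorem 2.** *Let Q be a hereditary class of tame matrices. There are a subclass $Q'$ defined by finitely many forbidden submatrices, and a constant $\gamma>0$, such that for every $H$,*
$$\mathrm{opt}_{Q'}(H)\ge\gamma\,\mathrm{opt}_Q(H)^\gamma .$$

**Proof.** Take $Q'=Q\cap S_k$, with $k$ from Lemma 4. By Lemma 5, finitely many forbidden submatrices define $Q'$. Apply Lemmas 1 and 4 to an optimal row set for Q. The resulting large subset forms a matrix in both Q and $S_k$. □

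## 4. Algorithms

By Theorem 2, it remains to treat a class $Q'$ of tame matrices whose forbidden submatrices have at most $p$ rows and $q$ columns. The tree of Lemma 2 is built from an optimal solution, which is unknown. However, the data at each node come from a list of polynomial size that can be computed from $H$. We search this list by dynamic programming, using finite summaries of partial solutions as in [6].

Call a column set *simple* if it is a Boolean combination of at most $C$ rows of $H$ and column intervals, where $C$ is a sufficiently large constant. Put $w=2(u+1)$. A *profile* $\pi$ consists of:

- an interval of row indices;
- disjoint simple sets $L_1,\ldots,L_w$, possibly empty, called its *classes*;
- a vector $\beta$ on the remaining columns, obtained by restricting some row of $H$.

There are $(m+n)^{O(1)}$ profiles. A row set *fits* $\pi$ if its rows lie in the interval and agree with $\beta$ outside the classes.

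Profiles $\pi_1,\pi_2$ *combine into* $\pi$ if the following hold.

1. Their row intervals are disjoint and lie in that of $\pi$.
2. Each class of either one lies in a class of $\pi$ and avoids the classes of the other. The other's vector is constant on it.
3. Both vectors agree with the vector of $\pi$ outside the classes of $\pi$.

If $R_1$ fits $\pi_1$ and $R_2$ fits $\pi_2$, these sets are then disjoint and their union fits $\pi$.

The *signature* of a set $R$ fitting $\pi$ lists the submatrices which occur with at most $p$ rows from $R$ and at most $q$ columns from the classes. Each column is labeled by the index of its class. Submatrices with no rows or no columns are included. The number of possible signatures is independent of $H$, and a signature can be computed in polynomial time.

**Lemma 6.** *The profile and signature of a row set determine whether it is feasible for $Q'$. If $\pi_1,\pi_2$ combine into $\pi$ and $R_i$ fits $\pi_i$, then the three profiles and the signatures of $R_1$ and $R_2$ determine the signature of $R_1\cup R_2$.*

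**Proof.** An occurrence of a forbidden matrix consists of a submatrix listed in the signature, together with constant columns supplied by $\beta$. This proves the first statement.

For the second, divide the columns of a submatrix on $R_1\cup R_2$ into those in classes of $\pi_1$, those in classes of $\pi_2$, and the rest. For a column of the first kind, its class in $\pi_1$ determines its class in $\pi$ and all its entries on $R_2$. The second kind is symmetric. The profiles determine all entries and classes of columns of the third kind.

The three column sets are disjoint, as are the two row sets, so the choices on the two sides are independent. The possible submatrices are therefore determined by the two signatures and the profiles. □

**Algorithm QR**

*Input:* A 0–1 matrix $H$.

*Output:* A set of rows feasible for $Q'$.

*Step 0. 'Initialization'*

(a) List all profiles, and create an empty table entry for each pair (profile, signature).

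(b) For each profile and each single row fitting it, store that row in the corresponding entry, if the entry is empty.

*Step 1. 'Combination'*

Repeat $\lceil\log_2 m\rceil$ times. For all $\pi_1,\pi_2$ combining into some $\pi$, and all sets $R_1,R_2$ stored under $\pi_1,\pi_2$:

(a) Compute the signature of $R_1\cup R_2$ for $\pi$.

(b) Store the union if the corresponding entry is empty or holds a smaller set.

*Step 2. 'Termination'*

Return a largest stored set which is feasible for $Q'$, or the empty set if there is none.

**End of Algorithm QR**

**Proof of Theorem 1(ii).** Obtain $Q'$ from Theorem 2. Algorithm QR runs in polynomial time, and its output is feasible for $Q'$ and hence for Q.

Assume $\mathrm{opt}_Q(H)>0$, and apply Lemmas 1 and 2 to an optimal row set for $Q'$. At each node $v$ of the resulting tree, define a profile $\pi_v$ as follows. Its row interval is the smallest one containing $R_v$. Its classes are the window and slots, each divided into its parts inside and outside $Z$. Its vector is taken from any row of $R_v$, with the original entries of $H$.

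Since $Z$ is itself a row, Lemma 2(d) shows that the classes are simple. By Lemma 2(a), $R_v$ fits $\pi_v$. By Lemma 2(b) and (c), the profiles of the children of $v$ combine into $\pi_v$.

Suppose $v$ has height $h$. We claim that after $h$ rounds, the table holds under $\pi_v$ a set with the same signature as the leaves below $v$, and with at least as many rows. Step 0 gives this for $h=0$. The inductive step follows from Lemma 6, because an entry is only ever replaced by a larger set with the same signature.

The tree has height at most $\log_2m$, and its leaves are feasible for $Q'$. By Lemma 6, the set stored for the root is also feasible. Its size is at least that of a large subset of an optimal solution for $Q'$. Combining this bound with Theorem 2 gives at least $\gamma\,\mathrm{opt}_Q(H)^\gamma$ rows, for some $\gamma>0$. □

## 5. Conclusion

GUB structure and its complement are the only sources of $m^{1-\varepsilon}$ hardness in hereditary row selection, unless P = NP. A proper class containing all matrices of either kind is as hard to approximate as independent set. For every other proper class, a fixed power of the optimum can be found in polynomial time. Transposition gives the corresponding classification for columns.

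This is a classification of approximability, not of exact solvability: case (ii) includes both maximum matching and the NP-hard problem of Proposition 1(a). The algorithm is explicit when a finite list of forbidden submatrices is given. For an arbitrary class, Theorem 2 shows that a suitable finite list exists, but does not construct it. The exponents are also far too poor for computation on LP models. It remains to determine which classes in case (ii) admit a constant-factor approximation.
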